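# The Limits of Exponential Savings in Agnostic Active Learning: A Critical Noise Rate and a Universal Learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $A^2$ algorithm of Balcan, Beygelzimer and Langford is correct under arbitrary noise. It learns thresholds from $\mathrm{polylog}(1/\epsilon)$ labels under constant label noise of any fixed rate below $1/2$. We determine how far such exponential savings extend, for proper learners with the same correctness guarantee, classes of finite VC-dimension $V$, and free unlabeled data and computation.

We prove a lower bound for each individual labeling oracle. We then give one learner that attains exponential savings on every problem on which any learner does, even a learner designed for that problem. Under constant label noise of rate $\eta$, savings are possible if $(1-\eta)c^*>1/2$ and impossible if $(1-\eta)c^*<1/2$, where $c^*$ depends only on the class, the input distribution and the target. Every critical rate in $(0,1/2)$ occurs with $V=1$.

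Finally, suppose that every label has noise at least a known constant $\sigma$. At fixed confidence, one learner is then within a factor $O(V\ln\frac1\epsilon)$ of all problem-specific learners, provided that its error tolerance exceeds theirs by a fixed ratio above $(1-\sigma)/\sigma$. This fails for every ratio below $(1-\sigma)/\sigma$.

*Key words:* Active Learning, Agnostic Setting, Lower Bounds, Label Noise, Certificates.

## 1 Introduction

The analysis of $A^2$ [2] has two parts. The first is a guarantee for every labeling oracle: the algorithm is unlikely to halt with a hypothesis that is not $\epsilon$-optimal. The second shows that it halts early on certain oracles. These include threshold functions with constant label noise, even when the noise is heavy [2, Theorem 4.3]. The authors ask for necessary and sufficient conditions for agnostic active learning to succeed, and for an optimal strategy.

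We keep the first guarantee and ask how far the second part can be extended. To make the limits as strong as possible, we allow a learner to be *tailored*. Its designer knows the class, the distribution and the oracle on which it will be timed, but it must remain correct on all other oracles.

A tailored learner has nothing to search for. It only has to prove that its answer is good. In the realizable model, proving can be far easier than finding: one label verifies a singleton at any accuracy, while finding the singleton can take $\Omega(1/\epsilon)$ labels. We show that in the agnostic model a sufficiently accurate proof is almost as expensive as the search, and we determine how accurate it has to be.

**Previous Work on Active Learning** The general analyses of $A^2$ and its successor [9,7] use the disagreement coefficient. Zhang and Chaudhuri [18] obtain smaller bounds by leaving a small part of each disagreement unexamined. Katz-Samuels et al. [12] give bounds in terms of an oracle-dependent experimental design value $\rho^*$. These are sufficient conditions for savings. Section 5.2 shows that neither a small disagreement coefficient nor a small $\rho^*$ is necessary, at any fixed noise rate.

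Minimax bounds [11], including Hanneke's optimal leading term [10], take the worst case over distributions and oracles. Price and Zhou [15] fix the distribution and compete with the best worst-case cost over oracles of noise rate at most $\eta$, up to constant factors in $\eta$ and $\epsilon$. They need $\eta$ to be known and $\epsilon$ to be at least a constant times $\eta$. Our benchmark is the cost on a single oracle, with no relation between $\eta$ and $\epsilon$.

Per-instance lower bounds by change of measure are standard for bandits [13]. They have been nearly matched for combinatorial problems with Gaussian rewards [5], and matched as $\delta\to0$ for problems with several correct answers [8]. In general, learning where to sample can dominate such bounds [16]. Binary labels differ from Gaussian rewards because an unexamined region can do only bounded damage. That difference produces both of our thresholds.

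**Our Contributions** All results concern learners that output a member of the class and are correct on every oracle.

1. *A lower bound for every oracle* (Theorem 3.1), in terms of a certificate size $\Gamma(\epsilon)$.
2. *A universal learner* (Theorem 4.5, Corollary 4.6). For finite $V$ and any oracle, noiseless ones included, exponential savings are possible if and only if $\Gamma$ is polylogarithmic. One learner attains them in all such cases.
3. *The exact price of not being tailored* (Theorems 4.1 and 5.1). Under a known noise floor $\sigma$, the accuracy ratio needed to compete with tailored learners has its threshold at the odds ratio $(1-\sigma)/\sigma$.
4. *A critical noise rate* (Theorems 5.3 and 5.4). Under constant label noise, savings end where $(1-\eta)c^*=1/2$. The cost can jump there from polylogarithmic to nearly $1/\epsilon$, so Theorem 4.3 of [2] does not extend to all classes that admit savings under light noise.

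Our learner is not computationally efficient. As in [2], unlabeled examples are not counted.

Several ingredients are borrowed. Our certificates are analogues of randomized certificates in query complexity [1] and of the allocations in [5,13]. We use multiplicative weights [14], as do [15], and regularized importance weights, as do [12]. The pairing argument in Section 4.3 is inspired by Yannakakis's treatment of unambiguous certificates [17].

**Structure of This Paper** Section 2 defines certificates and Section 3 proves the lower bound. Section 4 presents the learner. Section 5 derives the two thresholds, and Section 6 lists what remains open.

## 2 Preliminaries

Let $D$ be a distribution on $X$. Let $H$ be a class of functions $X\to\{-1,1\}$ of VC-dimension at most $V$, where $1\le V<\infty$. We make the usual measurability assumptions, which hold for countable $H$. Write $d(f,h)=D(f\ne h)$.

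An *oracle* is a function $\mu:X\to[-1,1]$. A query at $x$ returns an independent label in $\{-1,1\}$ with mean $\mu(x)$. The *advantage* of $h$ over $f$ is

$$\mathrm{adv}_\mu(h,f)=\mathrm{err}_\mu(f)-\mathrm{err}_\mu(h)=\int_{h\ne f}h\mu\,dD .$$

Thus $f\in H$ is $\epsilon$-optimal if $\mathrm{adv}_\mu(h,f)\le\epsilon$ for all $h\in H$. The oracle has *noise floor* $\sigma$ if $|\mu|\le1-2\sigma$ everywhere. It has *constant label noise* $\eta$ if $\mu=(1-2\eta)h^*$ for some $h^*\in H$.

**Definition 1** A learner with outputs in $H$ is *$(\epsilon,\delta)$-correct* if, on every oracle, it halts with an output that is not $\epsilon$-optimal with probability at most $\delta$. Its *cost* on $\mu$ is its expected number of queries, where a run that never halts counts as infinite.

This is the guarantee of [2, Theorem 3.1]. Throughout, $0<\epsilon,\delta<1/2$. Our lower bounds allow the learner to know $D$ and to query any point. Our general upper bounds only query examples drawn i.i.d. from an unknown $D$.

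A function $F$ is *polylogarithmic* if $F(\epsilon)\le C\ln^p(e/\epsilon)$ for some constants $C,p$. The problem $(H,D,\mu)$ *admits exponential savings* if there are $(\epsilon,1/8)$-correct learners, one for each $\epsilon$ and possibly tailored, whose cost on $\mu$ is polylogarithmic.

Fix $\mu$. For a finite measure $\nu$ on $X$, let $\mathcal B(\nu)$ be the set of oracles $\mu'$ with $\int(\mu'-\mu)^2d\nu\le1$.

**Definition 2** A pair $(g,\nu)$ with $g\in H$ is an *$\epsilon$-certificate* for $\mu$ if $g$ is $\epsilon$-optimal for every $\mu'\in\mathcal B(\nu)$. Its *size* is $\max\{1,\nu(X)\}$. Let $\Gamma(\epsilon)$ be the infimum of the sizes of $\epsilon$-certificates.

The function $\Gamma$ is nonincreasing. Taking an $\epsilon/2$-optimal $g$ and $\nu=4D/\epsilon^2$ shows that $\Gamma(\epsilon)\le4/\epsilon^2$.

We will twice use the following observation. Suppose $\nu(X)\le m$ with $m\ge1$, and let $\tau=1/(2\sqrt m)$. For $f\in H$, the oracle $\mu'=(1-\tau)\mu+\tau f$ lies in $\mathcal B(\nu)$, and for every $h$,

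$$\mathrm{adv}_{\mu'}(f,h)=(1-\tau)\,\mathrm{adv}_\mu(f,h)+\tau\,d(f,h).\tag{1}$$

**Lemma 2.1** *Let $(g,\nu)$ be an $\epsilon_0$-certificate of size at most $m$. Let $f\in H$, $\epsilon_1\ge\epsilon_0+\max\{0,\mathrm{adv}_\mu(g,f)\}$ and $\zeta>0$. Then $f$ has an $(\epsilon_1+\zeta)$-certificate of size at most $m(1+4\epsilon_1^2/\zeta^2)$.*

*Proof:* By (1), $\tau d(f,g)\le\epsilon_0+(1-\tau)\mathrm{adv}_\mu(g,f)\le\epsilon_1$, so $d(f,g)\le2\epsilon_1\sqrt m$. Add to $\nu$ the restriction of $D$ to $\{f\ne g\}$, multiplied by $d(f,g)/\zeta^2$. This adds mass at most $4m\epsilon_1^2/\zeta^2$.

For $\mu'$ in the new ball, Cauchy–Schwarz gives $\int_{f\ne g}|\mu'-\mu|\,dD\le\zeta$. Hence every $h\in H$ satisfies

$$\mathrm{adv}_{\mu'}(h,f)=\mathrm{adv}_{\mu'}(h,g)+\mathrm{adv}_{\mu'}(g,f)\le\epsilon_0+\mathrm{adv}_\mu(g,f)+\zeta\le\epsilon_1+\zeta.\qquad∎$$

## 3 A Lower Bound for Every Oracle

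**Theorem 3.1** *Suppose that an $(\epsilon,1/8)$-correct learner has cost at most $N$ on $\mu$, where $N\ge1$. Then for $0<\alpha\le1$,*

$$\Gamma((1+\alpha)\epsilon)=O(N^2/\alpha^2).$$

*If $\mu$ has noise floor $\sigma>0$, then also $\Gamma((1+\alpha)\epsilon)=O(N/(\alpha^2\sigma))$. The constants are absolute.*

*Proof:* Run the learner on $\mu$. Let $\pi$ be the law of its output, and let $\nu_0(E)$ be its expected number of queries in $E$. For the first claim set $\nu_1=16N\nu_0$ and $m=16N^2$. For the second set $\nu_1=800\nu_0/\sigma$ and $m=800N/\sigma$. In both cases $\nu_1(X)\le m$. We first show that

$$\pi\{f: f\text{ is not }\epsilon\text{-optimal for }\mu'\}\le1/4\qquad\text{for all }\mu'\in\mathcal B(\nu_1).\tag{2}$$

In the first case, couple the runs on $\mu$ and $\mu'$. They ever receive different answers with probability at most $\frac12\int|\mu-\mu'|\,d\nu_0$, which is at most $1/8$ by Cauchy–Schwarz. Correctness on $\mu'$ gives (2).

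In the second case, let $\chi=(\mu'-\mu)^2/(1-\mu^2)\le(\mu'-\mu)^2/(2\sigma)$, so that $\int\chi\,d\nu_0\le1/1600$. Abort the learner before any query that would bring $\sum_i\chi(x_i)$ above $1/100$. On $\mu$ this happens with probability at most $1/16$.

Let $L_n$ be the likelihood ratio of $\mu'$ to $\mu$ for the first $n$ answers of the aborted learner. Under $\mu$, the ratio $L_n^2/\prod_{i\le n}(1+\chi(x_i))$ is a martingale with mean one. So $\mathbf EL_n^2\le e^{1/100}$, and the total variation distance is at most $\frac12\sqrt{e^{1/100}-1}<1/16$ for every $n$. Letting $n\to\infty$ and using correctness on $\mu'$ gives (2).

It remains to replace the random output by one hypothesis. Fix $g\in H$ that is $\alpha\epsilon/2$-optimal for $\mu$, and let $\mu'=(1-\tau)\mu+\tau g$ as in (1). If $f$ is $\epsilon$-optimal for $\mu'$, then $\epsilon\ge-\epsilon+\tau d(f,g)$. Call $f$ *near* if $d(f,g)\le r:=4\epsilon\sqrt m$. By (2), $f\sim\pi$ is near with probability at least $3/4$. Define

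$$\nu_2(E)=\frac{16r}{\alpha^2\epsilon^2}\,\mathbf E_{f\sim\pi}\big[\mathbf 1\{f\text{ near}\}\,D(E\cap\{f\ne g\})\big].$$

Its mass is at most $256m/\alpha^2$.

Now take any $\mu'\in\mathcal B(\nu_1+\nu_2)$, and put $Z_f=\int_{f\ne g}|\mu'-\mu|\,dD$. Cauchy–Schwarz gives $\mathbf E[\mathbf 1\{f\text{ near}\}Z_f^2]\le\alpha^2\epsilon^2/16$. So $f$ is near with $Z_f>\alpha\epsilon/2$ with probability at most $1/4$.

Together with (2), this shows that some $f$ is $\epsilon$-optimal for $\mu'$ and has $Z_f\le\alpha\epsilon/2$. For this $f$ we have $\mathrm{adv}_{\mu'}(f,g)\le\mathrm{adv}_\mu(f,g)+Z_f\le\alpha\epsilon$. Hence $g$ is $(1+\alpha)\epsilon$-optimal for $\mu'$, and $(g,\nu_1+\nu_2)$ is the required certificate. ∎

## 4 The Find-and-Verify Learner

Fix $0<\sigma\le1/2$ and $0<\alpha<1$, and write

$$\gamma=1-2\sigma,\qquad K=\frac{1-\sigma}{\sigma},\qquad\epsilon_0=\frac{(1-\alpha)\epsilon}{K}.$$

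**Theorem 4.1** *There is a learner with inputs $H,\epsilon,\delta,\sigma,\alpha$ that is $(\epsilon,\delta)$-correct for every $D$. On every oracle with noise floor $\sigma$, its cost is*

$$O\left(\frac{\Gamma(\epsilon_0)}{\alpha^2\sigma^2}\left(V\ln\frac1{\alpha\sigma\epsilon}+\ln\frac1\delta\right)\right).$$

The learner alternates between two subroutines. FIND proposes a hypothesis, and VERIFY tries to prove it $\epsilon$-optimal. Only VERIFY is responsible for correctness.

> **Algorithm 1**
>
> **for** $k=1,2,\dots$
> - set $m_k=2^{k/1000}$ and $\delta_k=\delta/(k(k+1))$
> - set $f\leftarrow$ FIND$(m_k)$
> - **if** VERIFY$(f,\,17m_k/\alpha^2,\,\delta_k)$ accepts, **return** $f$

Until the end of Section 4.3, we assume that $H$ is finite. A *cell* is a maximal set on which every hypothesis is constant. We also assume that the probabilities of the cells are known, and that we can sample from $D$ within any cell of positive probability. The sets $A_h$ below exclude cells of probability zero.

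### 4.1 Choosing the Queries

The learner cannot afford to measure every disagreement. Instead, it concedes a fraction $\xi_h(x)$ of the label at $x$ to hypothesis $h$ and measures only the rest. The next lemma chooses the concessions to be so well spread that every small certificate overlooks most of them.

**Lemma 4.2** *Let $\lambda$ be a distribution on $H$, let $t>0$, and let each $A_h$ be a union of cells. There are a probability density $q\ge1/2$ with respect to $D$ and functions $\xi_h:X\to[0,1]$ vanishing outside $A_h$, all constant on cells, with the following properties. Writing $J_h=\int\xi_h(1-\xi_h)\,dD$,*

*(a) $\mathbf E_{h\sim\lambda}\,\xi_h(x)^2\le2t$ for every $x$;*

*(b) $\int_{A_h}(1-\xi_h)^2q^{-1}\,dD=J_h^2/t$ for every $h$.*

*Proof:* Let $Q$ be the compact convex set of probability densities $q\ge1/2$ that are constant on the cells of positive probability. For $q\in Q$, let $\beta_h(q)$ be the least $\beta\ge0$ such that

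$$G_h(q,\beta):=\int_{A_h}\frac{q}{(1+\beta q)^2}\,dD\le t .$$

If $A_h$ is nonempty, $G_h$ is continuous and strictly decreases to zero in $\beta$. So $\beta_h$ is continuous in $q$.

Put $\xi_h=\mathbf 1_{A_h}/(1+\beta_hq)$. Either $\beta_h=0$ or $G_h=t$. In both cases $J_h=\beta_hG_h=\beta_ht$, and the integral in (b) equals $\beta_h^2G_h=J_h^2/t$.

The function $F_q=\mathbf E_\lambda\xi_h^2$ depends continuously on $q$ and satisfies $\int qF_q\,dD\le t$. By Lemma A.2, some $q$ maximizes $q'\mapsto\int q'F_q\,dD$ over $Q$. Compare it with $q'=\frac12+\mathbf 1_C/(2D(C))$, where $C$ is a cell on which $F_q$ is largest. This gives $\frac12\max F_q\le t$. ∎

For $B\subseteq A_h$ define

$$p_h=\int\xi_h\,dD,\qquad I_h(B)=\int_B(1-\xi_h)h\mu\,dD .$$

Note that $J_h\le p_h$. Query $M$ independent points with density $q$, and let $\hat I_h(B)$ be the average of $\mathbf 1_B(x)(1-\xi_h(x))h(x)y/q(x)$ over the answers $(x,y)$. By (b), on every oracle,

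$$\mathbf E\hat I_h(B)=I_h(B),\qquad\mathrm{Var}\,\hat I_h(B)\le\frac{J_h^2}{tM}.\tag{3}$$

### 4.2 Correctness

> **VERIFY**$(f,m,\delta)$
>
> Set $t=1/(512m)$, $M=\lceil16/(\sigma^2t)\rceil$, $T=\lceil3\ln(|H|/\delta)\rceil$ and $A_h=\{h\ne f\}$. Give every hypothesis weight 1. Repeat $T$ times:
> - Apply Lemma 4.2 with $\lambda$ proportional to the weights, and query $M$ fresh points.
> - Call $h$ *cleared* in this round if $\hat I_h(A_h)+p_h+\sigma J_h\le\epsilon$. Divide the weight of each cleared $h$ by 4.
>
> Accept if every $h$ was cleared in at least $T/2$ rounds.

**Lemma 4.3** *On any oracle for which $f$ is not $\epsilon$-optimal, VERIFY accepts with probability at most $\delta$. If $\mu$ has noise floor $\sigma$ and $f$ has an $\epsilon$-certificate of size at most $m$, it accepts with probability at least $1-\delta$.*

*Proof:* Condition on the earlier rounds. By (3) and Chebyshev's inequality, each $h$ has $|\hat I_h(A_h)-I_h(A_h)|>\sigma J_h$ with probability at most $1/16$.

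Since $h\mu\le1$, we have $I_h(A_h)+p_h\ge\mathrm{adv}_\mu(h,f)$. So a fixed $h$ with advantage above $\epsilon$ is cleared with conditional probability at most $1/16$ in each round. It is cleared at least $T/2$ times with probability at most $2^T16^{-T/2}\le\delta$.

For the second claim, let $(f,\nu)$ be the certificate. Put $\xi_h^+=2\xi_h-\xi_h^2\in[0,1]$ and $\mu_h=(1-\xi_h^+)\mu+\xi_h^+h$. Then $(\mu_h-\mu)^2\le16\xi_h^2$, so Lemma 4.2(a) gives

$$\mathbf E_\lambda\int(\mu_h-\mu)^2d\nu\le32tm=1/16.$$

Thus $\mu_h\in\mathcal B(\nu)$ outside a set of $\lambda$-measure at most $1/16$. For such $h$,

$$\epsilon\ge\mathrm{adv}_{\mu_h}(h,f)=I_h(A_h)+p_h+\int\xi_h(1-\xi_h)(1-h\mu)\,dD\ge I_h(A_h)+p_h+2\sigma J_h .$$

Hence $h$ is cleared with probability at least $15/16$.

The expected $\lambda$-measure left uncleared is therefore at most $1/8$. So the expected total weight is multiplied by at most $\frac14+\frac34\cdot\frac18=\frac{11}{32}$ in each round. Rejection requires a final weight above $2^{-T}$. By Markov's inequality, this has probability at most $|H|(11/16)^T\le\delta$. ∎

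### 4.3 Finding a Candidate

Given $\lambda$, let $b$ be the $\lambda$-majority vote, with ties broken to $+1$. Apply Lemma 4.2 with $A_h=\{h\ne b\}$. Up to a null set, $\{h\ne f\}$ is the disjoint union of $A_h\setminus A_f$ and $A_f\setminus A_h$. Define

$$r_{hf}=\int_{A_h\setminus A_f}\xi_h\,dD,\qquad R_{hf}=r_{hf}+r_{fh},\qquad e_{hf}=I_h(A_h\setminus A_f)-I_f(A_f\setminus A_h).$$

Define $\hat e_{hf}$ in the same way from $\hat I$.

Let $\kappa=\alpha\sigma/2$. Call the pair $h,f$ *separated* if $R_{hf}\ge\max\{p_h,p_f\}/8$, and *close* if $(\sigma-\kappa)R_{hf}\le\epsilon_0$. Say that $h$ *beats* $f$ if the pair is separated and one of the following holds:

- the pair is close and $\hat e_{hf}\ge0$;
- the pair is not close and $\hat e_{hf}+(1-\sigma)(r_{hf}-r_{fh})\ge0$.

Both tested quantities are antisymmetric in $h$ and $f$. So in every separated pair, including one with $h=f$, at least one member beats the other.

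> **FIND**$(m)$
>
> Set $t=1/(6400m)$, $M=\lceil2^{18}/(\kappa^2t)\rceil$ and $T=\lceil200\ln(2|H|)\rceil$. Give every hypothesis weight 1. Repeat $T$ times:
> - With $\lambda$ proportional to the weights, form $q$ and $\xi_h$ as above and query $M$ fresh points.
> - Independently draw a *pivot* $h\sim\lambda$. Halve the weight of every hypothesis that it beats.
>
> Return the pivot of a uniformly random round.

**Lemma 4.4** *Suppose that $\mu$ has noise floor $\sigma$ and an $\epsilon_0$-certificate $(g,\nu)$ of size at most $m$. With probability at least $1/400$, FIND returns an $h$ with $\epsilon_0+\mathrm{adv}_\mu(g,h)\le(1-\alpha/2)\epsilon$.*

*Proof:* We show that the pivot often beats $g$, and that it can rarely do so without being nearly as good as $g$.

*Many pairs are separated.* Since $b$ is the majority, $\mathbf E_{f\sim\lambda}r_{hf}\ge p_h/2$. Also $r_{hf}\le p_h$, so $r_{hf}\ge p_h/8$ for a set of $f$ of measure at least $3/7$. The hypotheses $h$ with $\lambda\{f:p_f>p_h\}\le1/5$ have measure at least $1/5$. So two independent draws from $\lambda$ are separated with probability at least $\frac15(\frac37-\frac15)>\frac1{25}$. By symmetry, the first beats the second with probability at least $1/50$.

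*The pivot often beats $g$.* Let $u$ be the $\lambda$-measure beaten in a round, so that $\mathbf Eu\ge1/50$. The round changes $\ln\lambda(g)$ by at least $u/2-\mathbf 1\{\text{the pivot beats }g\}$. This potential starts at $-\ln|H|$ and is never positive. The expected number of rounds in which the pivot beats $g$ is therefore at least $T/100-\ln|H|\ge T/200$.

*Exceptional rounds are rare.* For the pivot $h$, let $\mu_h=(1-\xi_h)\mu+\xi_hh$. By Lemma 4.2(a), $\mu_h\notin\mathcal B(\nu)$ with probability at most $8tm=1/800$.

If $h,g$ are separated, then (3) bounds the standard deviation of $\hat e_{hg}$ by $(p_h+p_g)/\sqrt{tM}\le16R_{hg}/\sqrt{tM}$. So the pair is separated with $|\hat e_{hg}-e_{hg}|>\kappa R_{hg}$ with probability at most $1/1024$.

It follows that, with probability at least $\frac1{200}-\frac1{400}$, the returned pivot $h$ beats $g$ in a round where neither exception occurs. Consider such a round.

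*The pair is close.* On $A_g\setminus A_h$ we have $\mu_h=\mu$ and $|\mu|\le\gamma$. The certificate therefore gives

$$\epsilon_0\ge\mathrm{adv}_{\mu_h}(h,g)\ge e_{hg}+r_{hg}-\gamma r_{gh}=e_{hg}+(1-\sigma)(r_{hg}-r_{gh})+\sigma R_{hg}.$$

If the pair were not close, the right side would be at least $(\sigma-\kappa)R_{hg}>\epsilon_0$, because $h$ beats $g$.

So the pair is close and $\hat e_{hg}\ge0$. Then $\mathrm{adv}_\mu(g,h)\le-e_{hg}+\gamma R_{hg}\le(\kappa+\gamma)R_{hg}$, and

$$\epsilon_0+\mathrm{adv}_\mu(g,h)\le\frac{\gamma+\sigma}{\sigma-\kappa}\,\epsilon_0=\frac{1-\alpha}{1-\alpha/2}\,\epsilon\le(1-\alpha/2)\epsilon.\qquad∎$$

*Proof of Theorem 4.1:* We first keep the finiteness assumptions. Correctness follows from Lemma 4.3 and $\sum_k\delta_k=\delta$.

Suppose $m_k>\Gamma(\epsilon_0)$. If FIND succeeds, apply Lemma 2.1 with $\epsilon_1=(1-\alpha/2)\epsilon$ and $\zeta=\alpha\epsilon/2$. It gives the output of FIND an $\epsilon$-certificate of size at most $17m_k/\alpha^2$. So each such trial ends the algorithm with probability at least $1/800$.

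Trial $k$ uses $O(m_k(\alpha\sigma)^{-2}\ln(|H|k/\delta))$ labels, and $2^{1/1000}(1-1/800)<1$. Summing, the cost is

$$O\left(\frac{\Gamma(\epsilon_0)}{\alpha^2\sigma^2}\ln\frac{|H|\ln(3\Gamma(\epsilon_0))}{\delta}\right).\tag{4}$$

For general $H$ and unknown $D$, put $\zeta=\alpha\epsilon/(8K)$ and $\delta'=\min\{\delta/4,\zeta^2/2\}$. Lemma A.1 gives a set $H'\subseteq H$ with $\ln|H'|=O(V\ln\frac1\zeta+\ln\frac1\delta)$ that is a $\zeta$-cover with probability at least $1-\delta'$.

Let $D'$ give each cell of $H'$ its frequency in a second unlabeled sample, and let it be proportional to $D$ within each cell. We can sample from $D'$ by rejection. For a large enough sample, $\|D-D'\|_1\le\zeta$ with probability at least $1-\delta'$. Run Algorithm 1 on $(H',D')$ with parameters $\epsilon-2\zeta$, $\delta/2$, $\sigma$ and $\alpha/2$.

Suppose that both samples are good. On any oracle, passing from $D$ to $D'$ changes an advantage by at most $\zeta$, and so does replacing one hypothesis by its neighbor in $H'$. Hence an $(\epsilon-2\zeta)$-optimal hypothesis for $(H',D')$ is $\epsilon$-optimal for $(H,D)$. Likewise, an $\epsilon_0$-certificate for $(H,D)$ gives an $(\epsilon_0+2\zeta)$-certificate of the same size for $(H',D')$. This accuracy suffices, since $(1-\alpha/2)(\epsilon-2\zeta)/K\ge\epsilon_0+2\zeta$.

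Whatever the samples are, the certificate size appearing in (4) is at most $\zeta^{-2}$. Bad samples have probability at most $\zeta^2$, so they add at most 1 to its expectation. The stated bound follows. ∎

### 4.4 Arbitrary Oracles and Fall-back Analysis

A learner can create a noise floor by flipping labels itself. A small certificate cannot detect a small amount of such noise, and this lets us drop the assumption on the oracle.

**Theorem 4.5** *There is a learner $U$, with inputs $H,\epsilon,\delta$ only, that is $(\epsilon,\delta)$-correct for every $D$. For every oracle and every $k\ge1$ with $\Gamma(\epsilon/(32k))<k^2$, its cost is*

$$O\left(k^4\ln^2(2k)\left(V\ln\frac k\epsilon+\ln\frac1\delta\right)\right).$$

*On every oracle its cost is also $O(\epsilon^{-2}(V\ln\frac1\epsilon+\ln\frac1\delta))$.*

*Proof:* For $j\ge2$, let $U_j$ flip each label with probability $\sigma=2^{-j}$. It then runs the learner of Theorem 4.1 with accuracy $\epsilon/2$, confidence $\delta/(j(j+1))$ and $\alpha=1/2$. That learner sees the oracle $\gamma\mu$, which has noise floor $\sigma$. Advantages are multiplied by $\gamma\ge1/2$, so $U_j$ is correct at accuracy $\epsilon$.

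The learner $U$ runs independent copies of all the $U_j$, granting $U_j$ one query every $j(j+1)$ time steps, and returns the first output. It is $(\epsilon,\delta)$-correct by a union bound. For each $j$, its cost is at most $j(j+1)$ times one plus the cost of $U_j$. Taking $j=2$ and using the general bound on $\Gamma$ gives the last claim.

For the first claim, choose $j$ with $\frac1{8k}<\sigma\le\frac1{4k}$. Let $(g,\nu)$ be an $\epsilon/(32k)$-certificate for $\mu$ of size below $k^2$. The distance from $\mu$ to $\gamma\mu$ in $L^2(\nu)$ is at most $2\sigma k\le1/2$. By the triangle inequality, $(g,4\nu)$ is an $\epsilon/(32k)$-certificate for $\gamma\mu$. The accuracy required by Theorem 4.1 is $\epsilon/(4K)\ge\epsilon/(32k)$. So $U_j$ costs $O(k^4(V\ln\frac k\epsilon+\ln\frac1\delta))$. ∎

**Corollary 4.6** *For every $H$ of finite VC-dimension, every $D$ and every oracle $\mu$, the following are equivalent:*

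1. *$(H,D,\mu)$ admits exponential savings.*
2. *$\Gamma$ is polylogarithmic.*
3. *The cost of $U$ on $\mu$, with $\delta=1/8$, is polylogarithmic.*

*Proof:* Theorem 3.1 shows that 1 implies 2. If $\Gamma(\epsilon)\le C\ln^p(e/\epsilon)$, then $k=C'\ln^{p/2}(e/\epsilon)$ meets the condition of Theorem 4.5 for a large enough constant $C'$. So 2 implies 3. Clearly 3 implies 1. ∎

**Note:** The comparison also holds at each fixed $\epsilon$. By Theorems 3.1 and 4.5, there is an absolute constant $C$ with the following property. If some $(\epsilon/(CN),1/8)$-correct learner has cost at most $N$ on $\mu$, where $N\ge1$, then $U$ has cost $O(N^4\ln^2(2N)(V\ln\frac N\epsilon+\ln\frac1\delta))$ on $\mu$.

## 5 Limits of Active Learning Speedups

### 5.1 The Odds Ratio Is Sharp

**Theorem 5.1** *Fix $0<\sigma<1/2$ and a ratio $K'\ge1$.*

*(a) If $K'>(1-\sigma)/\sigma$, there is an $(\epsilon,\delta)$-correct learner, given $\sigma$ and $K'$, with the following property. Whenever $\mu$ has noise floor $\sigma$ and some $(\epsilon/K',1/8)$-correct learner has cost at most $N\ge1$ on $\mu$, its own cost on $\mu$ is $O(N(V\ln\frac1\epsilon+\ln\frac1\delta))$.*

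*(b) If $K'<(1-\sigma)/\sigma$, then for every small $\epsilon$ there are $D$ and $H$ with $V=1$, and oracles $\mu_1,\dots,\mu_n$ with constant label noise $\sigma$, such that the following holds. For each $i$, some $(\epsilon/K',1/8)$-correct learner has cost $O(1)$ on $\mu_i$. Yet every $(\epsilon,1/8)$-correct learner has cost $\Omega(1/\epsilon)$ on some $\mu_i$.*

*The constants depend only on $\sigma$ and $K'$. For $\sigma=0$, part (b) holds for every $K'$, with tailored cost at most $\lceil5K'\rceil$.*

*Proof:* For (a), choose $\alpha$ with $(1+\alpha)/K'\le(1-\alpha)/K$ and combine Theorems 3.1 and 4.1.

For (b) we use singletons, as in [6]. Since $K'<K=(1+\gamma)/(1-\gamma)$, there is a fixed multiple $w$ of $\epsilon$ with

$$(1+\gamma)w>\epsilon,\qquad(1-\gamma)w<\epsilon/K'.$$

Take $n=\lfloor1/w\rfloor$ points $x_1,\dots,x_n$ of mass $w$, and put the remaining mass on one more point. Let $h_i$ equal $+1$ only at $x_i$, and let $\mu_i=\gamma h_i$.

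On any oracle $\mu'$, no hypothesis has advantage above $w(1-\mu'(x_i))$ over $h_i$. So $h_i$ is $\epsilon/K'$-optimal unless $\mu'(x_i)<\gamma-\Delta$, where $\Delta=\epsilon/(K'w)-(1-\gamma)$ is a positive constant.

For $l=1,2,\dots$, the tailored learner queries $x_i$ another $Cl$ times. It outputs $h_i$ if the mean of these labels is at least $\gamma-\Delta/2$. For a large enough constant $C$, Hoeffding's inequality shows that it is correct and has cost $O(1)$ on $\mu_i$.

If $\sigma=0$, take $w=\epsilon$. Output $h_i$ if $\lceil5K'\rceil$ queries at $x_i$ all return $+1$, and otherwise never halt. The probability of a wrong output is at most $e^{-5/2}<1/8$.

Now suppose that an $(\epsilon,1/8)$-correct learner has cost at most $N$ on every $\mu_i$, with $8N+1\le n/8$. Cut it off after $8N$ queries. On the oracle $\mu_0\equiv-\gamma$, there is an $i$ such that it queries $x_i$ or outputs $h_i$ with probability at most $1/8$.

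Let $\mu_i^+$ equal $1$ at $x_i$ and $-\gamma$ elsewhere. The runs on $\mu_0$, $\mu_i$ and $\mu_i^+$ coincide until $x_i$ is queried. On $\mu_i$ the learner halts before the cutoff with probability at least $7/8$. So on all three oracles, with probability at least $3/4$, it outputs some $h_j\ne h_i$ without querying $x_i$. On $\mu_i^+$ that output has excess error $(1+\gamma)w>\epsilon$, a contradiction. ∎

The case $\sigma=0$ shows that the accuracy ratio of order $N$ in the preceding Note is necessary.

**Note:** The factor $V$ in (a) is also necessary. Take the parities on the uniform cube $\{-1,1\}^V$ with constant label noise $1/8$. Distinct parities are at distance $1/2$, so any parity with error at most $1/4$ is optimal. A tailored learner checks this at cost $O(1)$. A single $(1/4,1/8)$-correct learner must identify the target, which takes $\Omega(V)$ one-bit answers for some target.

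### 5.2 Constant Label Noise

Fix $h^*\in H$ and $0\le\eta<1/2$. In the rest of this section $\gamma=1-2\eta$ and $\mu=\gamma h^*$. Write $\Delta_h=\{h\ne h^*\}$.

**Definition 3** For $c\in[0,1]$ and $r\in(0,1]$, let $\varphi_c(r)$ be the infimum of $\frac1r\int s\,dD$ over all $s:X\to[0,1]$ such that

$$\int_{\Delta_h}(1-s)\,dD\le(1-c)r\qquad\text{whenever }h\in H\text{ and }d(h,h^*)\le r .$$

The *coverage* $c^*$ is the supremum of the $c$ for which $\varphi_c$ is polylogarithmic.

Think of $s$ as a region to be examined. Then $c^*$ is the largest share of every disagreement with $h^*$ that a small region can contain. The function $\varphi_c$ is a variant of the coefficient of [18]. It is nondecreasing in $c$, and $\varphi_0=0$. The case $c=1$ corresponds to the disagreement coefficient.

**Lemma 5.2** *Let $a=|(1-\eta)c-\frac12|$.*

*(a) If $(1-\eta)c<\frac12$, then $\Gamma(ar)\ge\varphi_c(r)/20$ for all $r$.*

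*(b) If $(1-\eta)c>\frac12$, then $\Gamma(\epsilon)\le1+a^{-2}\sum_j\varphi_c(r_j)$. Here $r_j=(1-a)^j$, and the sum is over $j\ge0$ with $r_j>\epsilon$.*

*Proof:* (a) Let $m>\Gamma(ar)$. By Lemma 2.1, the optimal hypothesis $h^*$ has a $2ar$-certificate $(h^*,\nu)$ of size at most $5m$. Let $S$ be the set where the density of $\nu$ with respect to $D$ exceeds $1/(4r)$, together with a $D$-null set carrying the singular part of $\nu$. Then $D(S)\le20mr$.

Take $h$ with $d(h,h^*)\le r$ and put $u=D(\Delta_h\setminus S)$. Let $\mu'$ equal $h$ on $\Delta_h\setminus S$ and $\mu$ elsewhere. Then $\int(\mu'-\mu)^2d\nu\le4u/(4r)\le1$, so

$$2ar\ge\mathrm{adv}_{\mu'}(h,h^*)=u-\gamma(d(h,h^*)-u)\ge(1+\gamma)u-\gamma r .$$

Since $2a=1-(1+\gamma)c$, this says $u\le(1-c)r$. Thus $s=\mathbf 1_S$ is admissible and $\varphi_c(r)\le20m$.

(b) Take an admissible $s_j$ at each radius $r_j$, and let $\nu$ have density $\sum_js_j/(a^2r_j)$. Let $\mu'\in\mathcal B(\nu)$. A hypothesis within distance $\epsilon$ of $h^*$ has advantage at most $\epsilon$.

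Any other $h$ has $(1-a)r_j<d(h,h^*)\le r_j$ for some $j$ in the sum. On $\Delta_h$,

$$h\mu'\le(1+\gamma)(1-s_j)-\gamma+s_j|\mu'-\mu| .$$

By Cauchy–Schwarz, the last term integrates over $\Delta_h$ to at most $ar_j$. Using $2a=(1+\gamma)c-1$,

$$\mathrm{adv}_{\mu'}(h,h^*)\le\big[(1+\gamma)(1-c)-\gamma(1-a)+a\big]r_j=(\gamma-1)ar_j\le0 .$$

So $(h^*,\nu)$ is an $\epsilon$-certificate. Now take the infimum over the $s_j$. ∎

**Theorem 5.3** *Let $H$ have finite VC-dimension, and let the oracle have constant label noise $\eta<1/2$ and target $h^*$. If $(1-\eta)c^*>1/2$, then $U$ attains exponential savings. If $(1-\eta)c^*<1/2$, then the problem does not admit exponential savings.*

*Proof:* In the first case choose $c<c^*$ with $(1-\eta)c>1/2$. By Lemma 5.2(b), $\Gamma$ is polylogarithmic. In the second case $c^*<1$, and we choose $c\in(c^*,1]$ with $(1-\eta)c<1/2$. By Lemma 5.2(a), $\Gamma$ is not polylogarithmic. Corollary 4.6 completes both cases. ∎

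The law has a simple reading. To rule out a rival, the learner must account for labels favoring $h^*$ on more than half of their disagreement. It can examine a share $c^*$ of that disagreement, and a share $1-\eta$ of the labels there favor $h^*$.

**Theorem 5.4** *For every $\eta_c\in(0,1/2)$ there are a class $H$ of VC-dimension one, a distribution $D$ and a target $h^*\in H$ with the following behavior under constant label noise $\eta$.*

- *If $\eta<\eta_c$, then $\Gamma(\epsilon)=O(\ln\frac1\epsilon)$, and $U$ attains exponential savings.*
- *If $\eta_c<\eta<1/2$, every $(\epsilon,1/8)$-correct learner has cost $\Omega\big(1/(\epsilon\ln^2\frac1\epsilon)\big)$ as $\epsilon\to0$.*

*The constants depend on $\eta$ and $\eta_c$.*

*Proof:* Let $c=1/(2(1-\eta_c))\in(1/2,1)$ and $z_k=2^{-k}/(2k^2)$. For each $k\ge1$, take a *core* point of mass $cz_k$ and $2^k$ *petal* points of mass $(1-c)z_k$ each. The total mass is below 1, and one more point carries the remainder.

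Let $h^*\equiv-1$. For each petal, include the hypothesis that is $+1$ exactly on that petal and its core. Only a petal and its core can be positive together, and a petal is never positive without its core. So the VC-dimension is one.

Taking $s$ to indicate the cores with $z_k\le r$ shows that $\varphi_c(r)\le2$. If $\eta<\eta_c$, the first claim follows from Lemma 5.2(b) and Corollary 4.6.

If $\eta>\eta_c$, choose $c'\in(c,1)$ with $(1-\eta)c'<1/2$. At radius $z_k$, an admissible $s$ for $c'$ has integral at least $(c'-c)z_k$ on every petal of level $k$. So $\varphi_{c'}(z_k)\ge(c'-c)2^k$, and Lemma 5.2(a) gives $\Gamma(az_k)=\Omega(2^k)$.

Take the largest $k$ with $az_k\ge2\epsilon$. Then $2^k=\Omega(1/(\epsilon\ln^2\frac1\epsilon))$. Theorem 3.1 with $\sigma=\eta$ and $\alpha=1$ finishes the proof. ∎

**Note:** The disagreement coefficient does not detect this transition. It is $\tilde\Omega(1/\epsilon)$ on both sides of $\eta_c$. The same is true of the design value of [12], which in our notation is

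$$\rho^*(\epsilon)=\inf_q\sup_h\frac{\int_{\Delta_h}q^{-1}dD}{\max\{\mathrm{adv}_\mu(h^*,h),\epsilon\}^2}.$$

Indeed, under any density $q$ some petal of level $k$ has probability at most $2^{-k}$. Hence $\rho^*(\epsilon)\ge(1-c)^22^k$ whenever $z_k\ge\epsilon$.

The transition is caused by agnostic correctness. A learner that is promised constant label noise can confirm $h^*$ from the cores alone, for any $\eta<1/2$.

### 5.3 Threshold Functions

Thresholds have no critical rate below $1/2$, but agnostic correctness still has a price for them. The bound in [2, Theorem 4.3] contains the product $\ln\frac1\epsilon\ln\frac1\delta$. Noisy binary search with a promised noise model needs only the sum [4]. A routine change of measure shows that the product cannot be avoided.

**Proposition 5.5** *Let $H$ be the thresholds on $[0,1]$, let $D$ be uniform, and let $\delta\le1/8$. On every oracle with constant label noise $\eta<1/2$, every $(\epsilon,\delta)$-correct learner has cost at least*

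$$\frac1{3\gamma^2}\left\lfloor\log_8\frac\gamma{4\epsilon}\right\rfloor\ln\frac1{2.4\delta}.$$

*Proof:* By symmetry, assume that the target threshold is $z\le1/2$ and that $\mu=\gamma$ to its right. An $\epsilon$-optimal output lies within $\epsilon/\gamma$ of $z$.

For each $r=8^j\cdot2\epsilon/\gamma$ with $j\ge0$ and $8r\le1/2$, consider the oracle obtained by changing $\mu$ to $-\gamma/2$ on $(z+r,z+8r]$. Under it, the threshold $z+8r$ has advantage at least $\frac72r\gamma-r\gamma>\epsilon$ over every such output.

The divergence per query in this interval is at most $(3\gamma/2)^2/(1-\gamma^2/4)\le3\gamma^2$. By Lemma A.3, the learner makes at least $\ln(1/(2.4\delta))/(3\gamma^2)$ queries there in expectation. The intervals are disjoint, and there are at least $\lfloor\log_8(\gamma/(4\epsilon))\rfloor$ of them. ∎

## 6 Conclusions, Discussion and Open Questions

For proper learners with the correctness guarantee of $A^2$, certificate size decides whether exponential savings are possible on a given oracle. One learner attains them whenever they are. Under constant label noise, the criterion compares the noise rate with the share of each disagreement that a small region can contain.

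**Open Questions** Theorems 5.1 and 5.3 do not address the boundary cases $K'=(1-\sigma)/\sigma$ and $(1-\eta)c^*=1/2$, although Corollary 4.6 still applies to the latter. Without a noise floor, our learner pays roughly the fourth power of the tailored cost, and we do not know the best exponent. It is also open whether the same guarantees can be obtained with polynomially many unlabeled examples and calls to an empirical risk minimizer.

## A Standard Results

The first lemma is the $\epsilon$-net theorem [3], applied to the sets $\{f\ne h\}$, together with Sauer's lemma.

**Lemma A.1** *Let $0<\zeta,\delta'<1/2$. Draw an unlabeled sample of a suitable size $O(\zeta^{-1}(V\ln\frac1\zeta+\ln\frac1{\delta'}))$. Let $H'$ contain one hypothesis for each labeling of the sample realized by $H$. Then $\ln|H'|=O(V\ln\frac1\zeta+\ln\frac1{\delta'})$. With probability at least $1-\delta'$, every $h\in H$ is within distance $\zeta$ of $H'$.*

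The second follows by applying Kakutani's fixed point theorem to the sets of maximizers.

**Lemma A.2** *If $Q\subset\mathbb R^n$ is nonempty, compact and convex, and $F:Q\to\mathbb R^n$ is continuous, then some $q\in Q$ maximizes $q'\mapsto\langle q',F(q)\rangle$ over $Q$.*

The third follows from the chain rule and data processing for relative entropy; see [13, Lemma 1].

**Lemma A.3** *Suppose that a learner has finite cost on $\mu$, with expected query measure $\nu_0$, and let $\delta\le1/8$. Suppose that it halts with an output in a given set with probability at least $1-\delta$ on $\mu$ and at most $\delta$ on $\mu'$. Then*

$$\int\mathrm{kl}(\mu(x),\mu'(x))\,d\nu_0\ge\ln\frac1{2.4\delta}.$$

*Here $\mathrm{kl}(u,v)\le(u-v)^2/(1-v^2)$ is the relative entropy between labels with means $u$ and $v$.*
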